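# LQG Graphon Mean Field Games: The Optimal Worst-Case Rate of Approximation by Finite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the mean field of an $N$-node network approximates that of a linear quadratic Gaussian graphon mean field game (LQG-GMFG), up to relabeling, when the graphon is only measurable. Gao, Caines and Huang obtained the rate $(\log N)^{-1/4}$ for sampled networks under a contraction condition. To each time-invariant model with a common initial mean we attach a rational number $\rho\in[0,1]$. If $\rho>0$, the optimal worst-case rate is
$$\exp\Big(-\sqrt{\big(\tfrac12+\tfrac1\rho+o(1)\big)\log N\,\log\log N}\Big).$$
Sampled networks achieve it on every $[0,1]$-valued graphon for which the limit problem is uniquely solvable, and there is a graphon on which no sequence of $N$-node networks does better. If $\rho=0$, the rate is polynomial. For time-varying parameters and bounded heterogeneous initial means we prove an upper bound of the same form, with a possibly smaller constant.

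**Index Terms:** mean field games, graphons, large-scale networks, convergence rates, Krylov subspaces.

## I. Introduction

Graphon mean field games [2] describe strategic populations on a large network by a game on a continuum of nodes. Their use depends on how large a network must be for the two descriptions to agree.

For the LQG model, Gao, Caines and Huang [1] characterized the equilibrium by forward-backward equations and decomposed these along the invariant subspaces of the graphon $\mathbf M$. Their convergence theorem [1, App. C, Thm. 2] assumes a contraction condition. It bounds the error of the network mean field by $\|\mathbf M-\mathbf M^{[N]}\|_{\rm op}$ and the error in the initial condition. For networks sampled from a general graphon, the sampling lemma of [3] turns the first quantity into $(\log N)^{-1/4}$ after relabeling. Parise and Ozdaglar [4, App. C.3] use the same lemma for static games on non-Lipschitz graphons. This route can only give logarithmic rates, because the sampling lemma is sharp [5].

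Faster rates are known under blockwise Lipschitz assumptions [4], [6]. Other works compare players with the limit solution at their sampled labels [7], construct approximate equilibria for general kernels [8], or prove propagation of chaos under monotonicity [9]. We know of no earlier rate better than logarithmic for the error studied in [1] on general graphons, and of no lower bound for it.

The contributions of this paper are the following.

- For time-invariant models with a common initial mean and order $\rho>0$, we prove the rate in the abstract, assuming only unique solvability of the limit problem (Theorem 2).
- For every such model, we prove a lower bound with the same constant, valid for all $N$-node networks (Theorem 3).
- For these models, the solution lies within $C^dd^{-(1/2+1/\rho)d}$ of a $d$-dimensional subspace, whatever the rank of the graphon (Theorem 1). In contrast, the accuracy of eigenfunction truncation [1], [10] depends on the discarded modes.
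- The upper bounds extend, with weaker constants, to time-varying parameters and bounded heterogeneous initial means. The rate also holds for finite populations, even with one agent per node (Corollary 1).

Several tools are borrowed. Interpolation at the largest eigenvalues comes from the theory of superlinear Krylov convergence [13], [14], where the growth order of a resolvent also plays a role. Related singular value bounds appear in [15]. Our covering estimate follows the classical computation for entire functions [12]. Passing from coverings to sampling errors is standard; the closest result is Lei's rate $e^{-c\sqrt{\log N}}$ for empirical measures on ellipsoids with geometrically decaying axes [11, Thm. 4.2]. The new steps are to identify the ellipsoid that contains the equilibrium trajectories and to construct one bounded graphon that is extremal for all the models above.

*Notation:* $\mathcal W_0$ and $\mathcal W_c$ are the sets of symmetric measurable functions on $[0,1]^2$ with values in $[0,1]$ and $[-c,c]$, respectively. They act as integral operators on $L^2[0,1]$, and componentwise on vector-valued functions. We put $\|\mathbf v\|_C=\sup_{t\le T}\|\mathbf v(t)\|_{(L^2[0,1])^n}$. The trajectory spaces are
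$$\mathcal H_0=L^2([0,T],dt+\delta_T;\mathbb R^n),\qquad \mathcal H_1=H^1([0,T];\mathbb R^n),\qquad C^j=C^j([0,T];\mathbb R^n),$$
complexified when needed. We write $\mathbf v(\alpha)$ for the trajectory at label $\alpha$, and $L^2(\mathcal H_j)=L^2([0,1];\mathcal H_j)$. Then
$$c\|\mathbf v\|_{L^2(\mathcal H_0)}\le\|\mathbf v\|_C\le C\|\mathbf v\|_{L^2(\mathcal H_1)}.\tag{1}$$
Positive constants $c,C$ may change between lines. Finally, $L_N=\sqrt{\log N\log\log N}$.

## II. Preliminaries

### A. Graphons and Sampled Networks

Let $P_1,\dots,P_N$ be the uniform partition of $[0,1]$. A network with symmetric weights $m_{q\ell}$ is identified with the graphon $\mathbf M^{[N]}$ equal to $m_{q\ell}$ on $P_q\times P_\ell$. A *relabeling* is a measure preserving bijection $\phi$ of $[0,1]$, modulo null sets. We write $\mathbf v^\phi=\mathbf v\circ\phi$, with $\phi$ applied to both arguments of a graphon.

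A network is *sampled* from $\mathbf M\in\mathcal W_0$ by drawing independent uniform labels $\alpha_1,\dots,\alpha_N$. We set $m_{qq}=0$. For $q<\ell$, either $m_{q\ell}=\mathbf M(\alpha_q,\alpha_\ell)$, or the $m_{q\ell}$ are conditionally independent Bernoulli variables with these means. Our results cover both procedures.

We use two known facts.

**(F1)** With probability at least $1-e^{-N/(2\log N)}$, the cut distance between $\mathbf M$ and its sample is at most $22/\sqrt{\log N}$ [3, Lem. 10.16]. Moreover $\|\mathbf U\|_{\rm op}^2\le8\|\mathbf U\|_\Box$ when $|\mathbf U|\le1$ [17, Lem. E.6]. Hence, on this event, $\inf_\phi\|\mathbf M-\mathbf M^{[N]\phi}\|_{\rm op}\le 14(\log N)^{-1/4}$.

**(F2)** Suppose a function of $k$ independent variables changes by at most $a$ when one variable is changed. Then it exceeds its mean by $u>0$ with probability at most $e^{-2u^2/(ka^2)}$ [18].

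### B. LQG Graphon Mean Field Games

In the model of [1], node $q$ carries a population $\mathcal C_q$. Agent $i\in\mathcal C_q$ has dynamics
$$dx_i=(Ax_i+Bu_i+Dz_q)\,dt+\Sigma\,dw_i,\qquad z_q=\frac1N\sum_\ell\frac{m_{q\ell}}{|\mathcal C_\ell|}\sum_{j\in\mathcal C_\ell}x_j,\tag{2}$$
with independent Wiener processes $w_i$. It tracks $H(z_q+\eta)$ on $[0,T]$ with quadratic running weight $Q\ge0$, terminal weight $Q_T\ge0$ and control weight $R>0$. All matrices are $n\times n$, and $A,B,D$ may depend continuously on time.

Put $S=BR^{-1}B^\top$ and $A_c=A-S\Pi$, where
$$-\dot\Pi=A^\top\Pi+\Pi A-\Pi S\Pi+Q,\qquad\Pi(T)=Q_T.$$
Let $\boldsymbol\mu\in(L^2[0,1])^n$ be the profile of initial means. The equilibrium feedback at label $\alpha$ is $u=-R^{-1}B^\top(\Pi x+\mathbf s(\alpha))$, where
$$\begin{aligned}\dot{\mathbf z}&=A_c\mathbf z+D\mathbf M\mathbf z-S\mathbf M\mathbf s,&\mathbf z|_{t=0}&=\mathbf M\boldsymbol\mu,\\ \dot{\mathbf s}&=-A_c^\top\mathbf s+(QH-\Pi D)\mathbf z+QH\eta,&\mathbf s|_{t=T}&=G(\mathbf z|_{t=T}+\eta).\end{aligned}\tag{3}$$
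The tracking cost gives $G=-Q_TH$, while [1] prints $G=Q_TH$. Our results hold for any real matrix $G$.

### C. Approximation Errors

The network solution $(\mathbf z^{[N]},\mathbf s^{[N]})$ solves (3) with $\mathbf M^{[N]}$. In a sampled network, node $q$ has initial mean $\boldsymbol\mu(\alpha_q)$. Following [1, App. C], we measure the error up to relabeling:
$$\mathrm{err}_N=\inf_\phi\big(\|\mathbf z-\mathbf z^{[N]\phi}\|_C+\|\mathbf s-\mathbf s^{[N]\phi}\|_C\big).$$
For lower bounds we use
$$\mathrm{opt}_N=\inf\{\|\mathbf z-\mathbf v\|_C:\ \alpha\mapsto\mathbf v(\alpha)\text{ takes at most }N\text{ values in }C^0\}.$$
Every $N$-node network has error at least $\mathrm{opt}_N$, however its weights, initial means and labeling are chosen.

## III. Existence, Uniqueness and the Order of a Model

### A. Existence of a Unique Solution

For $z\in\mathcal H_0$ and $\mu\in\mathbb R^n$, consider
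$$\begin{aligned}\dot s&=-A_c^\top s+(QH-\Pi D)z+QH\eta,&s(T)&=G(z(T)+\eta),\\ \dot x&=A_cx+Dz-Ss,&x(0)&=\mu.\end{aligned}\tag{4}$$
Its solution has the form $x=g_\mu+Kz$, $s=s_0+K_sz$. Here $g_\mu=g_0+\Phi(\cdot)\mu$ for a matrix function $\Phi$, and $K,K_s:\mathcal H_0\to\mathcal H_1$ are bounded linear maps. In particular $K$ is compact on $\mathcal H_1$.

Put $\mathbf g(\alpha)=g_{\boldsymbol\mu(\alpha)}$. Then (3) is equivalent to
$$(I-K\mathbf M)\mathbf x=\mathbf g\ \text{ in }L^2(\mathcal H_1),\qquad\mathbf z=\mathbf M\mathbf x,\qquad\mathbf s=s_0+K_s\mathbf z.\tag{5}$$
Indeed, given a solution of (3), set $\mathbf x=\mathbf g+K\mathbf z$. Both $\mathbf M\mathbf x$ and $\mathbf z$ solve $\dot{\mathbf v}=A_c\mathbf v+D\mathbf M\mathbf z-S\mathbf M\mathbf s$ with initial value $\mathbf M\boldsymbol\mu$, so they agree. For the converse, apply $\mathbf M$ to the second line of (4).

Call $\lambda\in\mathbb C$ *resonant* if $I-\lambda K$ is not injective. By compactness, $(I-\lambda K)^{-1}$ is meromorphic on $\mathbb C$, with poles at the resonant points. Let $\Lambda$ be the set of real resonant points, and put
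$$\mathcal W(\delta)=\{\mathbf M\in\mathcal W_0:\operatorname{dist}(\operatorname{spec}\mathbf M,\Lambda)\ge\delta\}.$$

The next statement is a routine use of the Fredholm alternative; compare [16, Prop. 10]. It removes the contraction condition from the estimate of [1].

**Proposition 1 (Solvability and Stability).** *For $\mathbf M\in\mathcal W_c$, system (3) has a unique solution if and only if $\operatorname{spec}\mathbf M\cap\Lambda=\emptyset$. Suppose these sets are at distance at least $\delta>0$, and $\mathbf M'\in\mathcal W_c$ satisfies $\|\mathbf M-\mathbf M'\|_{\rm op}\le\delta/2$. Then the solution $(\mathbf z',\mathbf s')$ for $(\mathbf M',\boldsymbol\mu')$ exists, is unique, and satisfies*
$$\|\mathbf z-\mathbf z'\|_C+\|\mathbf s-\mathbf s'\|_C\le C\big((1+\|\mathbf M\boldsymbol\mu\|_2)\|\mathbf M-\mathbf M'\|_{\rm op}+\|\mathbf M\boldsymbol\mu-\mathbf M'\boldsymbol\mu'\|_2\big).$$

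*Proof.* In an orthonormal eigenbasis $(\mathbf f_\ell)$ of $\mathbf M$, the operator $I-K\mathbf M$ is the orthogonal sum of the operators $I-\lambda_\ell K$. A resonant eigenvalue gives a nonzero homogeneous solution. Otherwise
$$\|(I-K\mathbf M)^{-1}\|\le\max\{\|(I-\lambda K)^{-1}\|:\lambda\in[-c,c],\ \operatorname{dist}(\lambda,\Lambda)\ge\delta\}<\infty.\tag{6}$$
By self-adjointness, (6) applies to $\mathbf M'$ with $\delta/2$. Now $\mathbf z=\mathbf M(g_0+K\mathbf z)+\Phi\mathbf M\boldsymbol\mu$, which bounds $\mathbf z$ and gives
$$(I-K\mathbf M')(\mathbf z-\mathbf z')=(\mathbf M-\mathbf M')(g_0+K\mathbf z)+\Phi(\mathbf M\boldsymbol\mu-\mathbf M'\boldsymbol\mu').$$
The estimate follows from (1), (5) and (6). ∎

Thus every $\mathbf M\in\mathcal W_0$ for which (3) is uniquely solvable lies in some $\mathcal W(\delta)$ with $\delta>0$. This includes those satisfying the contraction condition or the Riccati condition of [1]. From now on, constants may depend on the model, on $\delta$ and on $\boldsymbol\mu$, but not on $\mathbf M\in\mathcal W(\delta)$.

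### B. The Order of a Time-Invariant Model

Let $A,B,D$ be constant and $\boldsymbol\mu\equiv\mu$. Put
$$g=g_\mu,\qquad F(\lambda)=(I-\lambda K)^{-1}g.$$
Here $g$ is smooth and $K$ maps $C^j$ boundedly to $C^{j+1}$. Hence $F$ is meromorphic with values in every $C^j$.

The trajectory $x=F(\lambda)$ solves (4) with $z=\lambda x$. With $\psi=\Pi x+s$, the Riccati equation gives
$$\frac d{dt}\binom x\psi=\mathsf H(\lambda)\binom x\psi+\binom0{QH\eta},\qquad\mathsf H(\lambda)=\begin{pmatrix}A+\lambda D&-S\\\lambda QH-Q&-A^\top\end{pmatrix}.\tag{7}$$
Let $\chi_\lambda$ be the monic polynomial of least degree with $\chi_\lambda(\partial_t)F(\lambda)=0$. By the Cayley–Hamilton theorem it divides $\sigma\det(\sigma I-\mathsf H(\lambda))$.

**Lemma 1 (Minimal Polynomial).** *Let $g\ne0$. There is a real polynomial*
$$\chi(\sigma,\lambda)=\sigma^r+c_1(\lambda)\sigma^{r-1}+\dots+c_r(\lambda),\qquad 1\le r\le2n+1,\quad\deg c_i\le i,$$
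*with $\chi(\cdot,\lambda)=\chi_\lambda$ outside a discrete set. There are also bounded functionals $\ell_1,\dots,\ell_r$ on $C^0$ such that*
$$W(\lambda)=\det\big[\ell_i(\partial_t^{j-1}F(\lambda))\big]_{i,j=1}^r\not\equiv0.$$

*Proof.* Let $r$ be the largest degree of any $\chi_\lambda$, attained at $\lambda_0$. The functions $\partial_t^jF(\lambda_0)$, $j<r$, are linearly independent, so we can choose the $\ell_i$ with $W(\lambda_0)\ne0$.

Wherever $W\ne0$, the degree of $\chi_\lambda$ is $r$, and Cramer's rule expresses its coefficients as meromorphic functions $c_i$. Its roots are zero or eigenvalues of $\mathsf H(\lambda)$, so $|c_i(\lambda)|\le C(1+|\lambda|)^i$. Hence the singularities are removable and $c_i$ is a polynomial of degree at most $i$. It is real because $F$ is real on the real axis. ∎

**Definition 1 (Order).** The *order* of the model is
$$\rho=\max_i\frac{\deg c_i}{i}\in[0,1].$$
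The zero polynomial is given degree $0$, and $\rho=0$ if $g=0$.

The largest modulus of a root of $\chi(\cdot,\lambda)$ is comparable to $\max_i|c_i(\lambda)|^{1/i}$. So, if $\rho>0$, the fastest exponent present in $F(\lambda)$ grows like $|\lambda|^\rho$. Section VI computes $\rho$ in examples.

We work under one of two assumptions, each of which fixes two numbers $m$ and $\beta$.

**(H1)** $A,B,D$ are constant, $\boldsymbol\mu\equiv\mu$, and $\rho>0$. Put $m=1$ and $\beta=\frac12+\frac1\rho$.

**(H2)** $A,B,D$ are continuous and $\boldsymbol\mu$ is bounded and measurable. Let $m\le n+1$ be the dimension of the span of $\mathbf 1$ and the components of $\boldsymbol\mu$. Put $\beta=\frac32$, and read $\rho$ and $r$ as $1$.

Let $\mathcal K$ be the span of $\{K^jg:j\ge0\}$ under (H1), and the span of $\{g_\mu:\mu\in\mathbb R^n\}$ under (H2).

**Lemma 2 (Growth of the Resolvent).** *Assume (H1) or (H2). There is an entire function $\Delta$, real on $\mathbb R$, with $\Delta(0)=1$ and with only resonant zeros in $[-1,1]$, such that the following holds. For every $w\in\mathcal K$, the function $\Delta(\lambda)(I-\lambda K)^{-1}w$ is entire, and*
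$$|\Delta(\lambda)|\le Ce^{C|\lambda|^\rho},\qquad\|\Delta(\lambda)(I-\lambda K)^{-1}w\|_{C^r}\le Ce^{C|\lambda|^\rho}\|w\|_{C^r}.$$

**Lemma 3 (Independence of the Iterates).** *Assume (H1). Let $h_k$ be the distance in $\mathcal H_0$ from $K^kg$ to $\operatorname{span}\{K^jg:j<k\}$. Then $h_k\ge c^{k+1}k^{-k/\rho}$ for all $k\ge0$, where $0^0=1$.*

Appendices A and B contain the proofs. The first lemma drives the upper bound and the second the lower bound.

## IV. Subspace Approximation

Let $\mathbf v_1=\mathbf 1,\mathbf v_2,\dots,\mathbf v_m$ be an orthonormal basis of the span of $\mathbf 1$ and the components of $\boldsymbol\mu$. Define the Krylov subspace
$$\mathcal S_d=\operatorname{span}\{\mathbf M^k\Delta(\mathbf M)^{-1}\mathbf v_j:\ 0\le k<d,\ 1\le j\le m\}.$$
Its dimension is at most $md$. It need not be invariant under $\mathbf M$.

**Theorem 1 (Subspace Approximation).** *Assume (H1) or (H2), and let $\mathbf M\in\mathcal W(\delta)$. For every $d\ge1$ there is $\mathbf x_d\in\mathcal H_1\otimes\mathcal S_d$ such that*
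$$\|\mathbf z-\mathbf M\mathbf x_d\|_{L^2(\mathcal H_1)}\le\|\mathbf x-\mathbf x_d\|_{L^2(\mathcal H_1)}\le C^dd^{-\beta d}.$$

*Proof.* Write $\mathbf g=\sum_jg^j\mathbf v_j$ with $g^j\in\mathcal K$, and put $U_j(\lambda)=\Delta(\lambda)(I-\lambda K)^{-1}g^j$. For an $\mathcal H_1$-valued function $U$, set
$$U(\mathbf M)\mathbf v=\sum_\ell\langle\mathbf v,\mathbf f_\ell\rangle U(\lambda_\ell)\mathbf f_\ell,$$
summing over a full eigenbasis. Its norm is at most $\|\mathbf v\|_2\sup_{\operatorname{spec}\mathbf M}\|U\|_{\mathcal H_1}$. By (5) and Lemma 2,
$$\mathbf x=\sum_jU_j(\mathbf M)\Delta(\mathbf M)^{-1}\mathbf v_j,\qquad\|\Delta(\mathbf M)^{-1}\|_{\rm op}\le C.$$

Let $\lambda_1,\dots,\lambda_d$ be the $d$ eigenvalues of largest modulus, in decreasing order of modulus and with multiplicity. Since $\sum\lambda_k^2\le1$, we have $|\lambda_k|\le k^{-1/2}$. Put $\omega(\lambda)=\prod_{k\le d}(\lambda-\lambda_k)$. A point of the spectrum is either a zero of $\omega$ or has modulus at most $|\lambda_d|$. Therefore
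$$|\omega|\le2^d(d!)^{-1/2}\quad\text{on }\operatorname{spec}\mathbf M.$$

Let $\tilde U_j$ be the Hermite interpolant of $U_j$ at these nodes, of degree less than $d$. For $\lambda\in[-1,1]$,
$$U_j(\lambda)-\tilde U_j(\lambda)=\frac{\omega(\lambda)}{2\pi i}\oint_{|\zeta|=2d^{1/\rho}}\frac{U_j(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-\lambda)}.$$
On the contour, $|\omega(\zeta)|\ge d^{d/\rho}$ and $\|U_j(\zeta)\|_{\mathcal H_1}\le Ce^{Cd}$. So $\|U_j-\tilde U_j\|_{\mathcal H_1}\le C^dd^{-d/2-d/\rho}$ on the spectrum. Take $\mathbf x_d=\sum_j\tilde U_j(\mathbf M)\Delta(\mathbf M)^{-1}\mathbf v_j$, and use $\|\mathbf M\|_{\rm op}\le1$ for the first inequality. ∎

Define $X:L^2[0,1]\to\mathcal H_1$ by $Xf=\int f(\alpha)\mathbf x(\alpha)\,d\alpha$. We fix the versions of the solution for which
$$\mathbf z(\alpha)=X\,\mathbf M(\alpha,\cdot),\qquad\mathbf x(\alpha)=\mathbf g(\alpha)+K\mathbf z(\alpha),\qquad\mathbf s(\alpha)=s_0+K_s\mathbf z(\alpha)$$
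for every $\alpha$. By (6), these trajectories are bounded in $\mathcal H_1$ uniformly in $\alpha$. Moreover, every $\mathbf z(\alpha)$ lies in the image of the unit ball under $X$.

**Lemma 4 (Covering the Trajectories).** *Under the hypotheses of Theorem 1, $[0,1]$ has a measurable partition into $n_\varepsilon$ sets, on each of which the values of $\mathbf z$ have $\mathcal H_1$-diameter at most $3\varepsilon$, with*
$$\log n_\varepsilon\le\Big(\frac m{2\beta}+o(1)\Big)\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0),$$
*uniformly over $\mathcal W(\delta)$.*

*Proof.* By Theorem 1, the $(mk+1)$th singular value of $X$ is at most $a_k=C^{k+1}k^{-\beta k}$. Let $d$ be the least integer with $a_d\le\varepsilon$, and put $L=\log(1/\varepsilon)$. Then $L=\beta d\log d+O(d)$, so $d\sim L/(\beta\log L)$.

Expand $\mathbf z(\alpha)$ in the left singular vectors of $X$. The coordinates with index in $(mk,m(k+1)]$ lie in $[-a_k,a_k]$. The part beyond index $md$ has norm at most $\varepsilon$. Cut each of the first $md$ intervals into at most $3\sqrt{md}\,a_k/\varepsilon$ pieces of length at most $\varepsilon/\sqrt{md}$. The resulting cells have diameter at most $3\varepsilon$, and
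$$\log n_\varepsilon\le m\sum_{k<d}\big(L-\beta k\log k+O(d)\big)=\big(\tfrac m2+o(1)\big)dL.\qquad∎$$

## V. Convergence Analysis

### A. Network Mean Field to Graphon Mean Field

**Theorem 2 (Rate for Sampled Networks).** *Assume (H1) or (H2), and let $\delta>0$ and $0<b<\beta/m$. There is $N_0$ such that the following holds for all $N\ge N_0$ and all $\mathbf M\in\mathcal W(\delta)$. With probability at least $1-e^{-\sqrt N}$, system (3) has a unique solution on the sampled network, and*
$$\mathrm{err}_N\le\exp\big(-\sqrt{b\log N\log\log N}\big).$$
*For a time-invariant model with a common initial mean and $\rho=0$, the same statement holds with $\mathrm{err}_N\le N^{-c}$ for some $c>0$.*

**Theorem 3 (Optimality Among All Networks).** *There is a graphon $\mathbf M_*\in\mathcal W_0$, independent of the model, with the following property. Assume (H1). Let $\theta\in(0,1]$ be such that (3) is uniquely solvable for $\mathbf M=\theta\mathbf M_*$, which excludes at most finitely many $\theta$. Then*
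$$\mathrm{opt}_N\ge\exp\big(-\sqrt{(\beta+o(1))\log N\log\log N}\big).$$
*Consequently, for networks sampled from this graphon, almost surely*
$$\lim_{N\to\infty}\frac{\log(1/\mathrm{err}_N)}{L_N}=\lim_{N\to\infty}\frac{\log(1/\mathrm{opt}_N)}{L_N}=\sqrt{\frac12+\frac1\rho}.$$

**Remark 1.** The contraction constant of [1] for $\theta\mathbf M_*$ is $O(\theta)$. Restoring the contraction condition therefore does not improve the rate.

**Remark 2.** Under (H1), the worst-case number of nodes needed for accuracy $\varepsilon$ is
$$\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{2\beta\log\log(1/\varepsilon)}\Big),$$
whereas the rate $(\log N)^{-1/4}$ asks for $\exp(C\varepsilon^{-4})$ nodes. Also under (H1), no choice of $d$-dimensional subspaces improves the exponent $\beta$ in Theorem 1. Otherwise the proof of Lemma 4 would contradict Theorem 3.

### B. Proof for Theorem 2

*Step 1: solvability.* On the event in (F1), and for large $N$, we have $\mathbf M^{[N]}\in\mathcal W(\delta/2)$. The network solution is then unique, and $\|(I-K\mathbf M^{[N]})^{-1}\|\le C$ by (6).

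*Step 2: comparison at the sampled labels.* This is the usual coupling, as in [7]. Put
$$e_q=\frac1N\sum_\ell m_{q\ell}\mathbf x(\alpha_\ell)-\mathbf z(\alpha_q).$$
Given $\alpha_q$, the $N-1$ terms $m_{q\ell}\mathbf x(\alpha_\ell)$, $\ell\neq q$, are independent, bounded in $\mathcal H_1$, and have mean $\mathbf z(\alpha_q)$. So the conditional mean of $\|e_q\|_{\mathcal H_1}$ is at most $CN^{-1/2}$. By (F2), $\max_q\|e_q\|_{\mathcal H_1}\le CN^{-1/5}$ outside an event of probability $Ne^{-cN^{3/5}}$.

Let $\hat{\mathbf x},\hat{\mathbf z},\mathbf e$ take the values $\mathbf x(\alpha_q),\mathbf z(\alpha_q),e_q$ on $P_q$. Then
$$(I-K\mathbf M^{[N]})(\mathbf x^{[N]}-\hat{\mathbf x})=K\mathbf e,\qquad\mathbf z^{[N]}-\hat{\mathbf z}=\mathbf M^{[N]}(\mathbf x^{[N]}-\hat{\mathbf x})+\mathbf e.$$
Hence
$$\|\mathbf z^{[N]}-\hat{\mathbf z}\|_{L^2(\mathcal H_1)}\le CN^{-1/5}.\tag{8}$$

*Step 3: relabeling.* Fix $b'\in(b,\beta/m)$ and apply Lemma 4 with $\varepsilon=e^{-\sqrt{b'}L_N}$. Since $\log\log(1/\varepsilon)\sim\frac12\log\log N$,
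$$\log n_\varepsilon\le(mb'/\beta+o(1))\log N\le(1-\kappa)\log N$$
for some $\kappa>0$ and all large $N$.

Let $p_j$ be the measure of the $j$th cell and $\hat p_j$ the fraction of sampled labels in it. The sum $\sum_j|p_j-\hat p_j|$ has mean at most $\sum_j\sqrt{p_j/N}\le N^{-\kappa/2}$. By (F2), it is at most $N^{-\kappa/2}+N^{-1/5}$ outside an event of probability $e^{-cN^{3/5}}$.

Measurable subsets of $[0,1]$ of equal measure are isomorphic modulo null sets. So there is a relabeling $\phi$ that, for each $j$, maps a subset of the $j$th cell of measure $\min(p_j,\hat p_j)$ into the union of those $P_q$ whose label $\alpha_q$ lies in that cell. Then
$$\|\mathbf z-\hat{\mathbf z}^\phi\|^2_{L^2(\mathcal H_1)}\le9\varepsilon^2+C(N^{-\kappa/2}+N^{-1/5}).$$
Also $\mathbf s-\mathbf s^{[N]\phi}=K_s(\mathbf z-\mathbf z^{[N]\phi})$. With (1) and (8), we get
$$\mathrm{err}_N\le C(\varepsilon+N^{-\kappa/4}+N^{-1/10})\le e^{-\sqrt bL_N}$$
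for large $N$. The three exceptional probabilities sum to at most $e^{-\sqrt N}$.

Finally, let $\rho=0$. If $g=0$, then $\mathbf z=\mathbf z^{[N]}=0$. Otherwise $\chi$ does not depend on $\lambda$, so $\mathbf x=F(\mathbf M)\mathbf 1$ and $\mathbf z$ take values in the $nr$-dimensional kernel of $\chi(\partial_t)$. Thus $n_\varepsilon\le(C/\varepsilon)^{nr}$, and the same steps apply with $\varepsilon=N^{-1/(2nr)}$. ∎

### C. Proof for Theorem 3

*Step 1: a block with $d$ continuous parameters.* For $d\ge2$, give $\Omega_d=\{0,\dots,d\}\times[-1,1]^d$ the uniform probability measure. Put $u_0=\varphi_0=1$ and, for $1\le j\le d$,
$$u_j(a)=\sqrt2\cos\frac{\pi j(a+\frac12)}{d+1},\qquad\varphi_j(a,\xi)=\sqrt{1-d^{-2}}\,u_j(a)+\frac{\sqrt3}d\xi_j.$$
Both families are orthonormal, and $|\varphi_j-u_j|\le3/d$. For signs $\epsilon_j$, let
$$\mathbf U_d=\sum_{j=1}^d\epsilon_j(\varphi_{j-1}\otimes\varphi_j+\varphi_j\otimes\varphi_{j-1}).$$

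Replacing each $\varphi_j$ by $u_j$ changes $\mathbf U_d$ by $O(1)$ uniformly. It leaves $(d+1)^2$ signed sums whose terms are bounded by $4$. By (F2) and a union bound, some choice of signs gives $|\mathbf U_d|\le C_1\sqrt{d\log d}$, with $C_1$ absolute.

Put $\gamma_d=(2C_1\sqrt{d\log d})^{-1}$. The kernel $\frac12+\gamma_d\mathbf U_d$ takes values in $[0,1]$. In the basis $(\varphi_j)$ its matrix is tridiagonal, with off-diagonal entries $\pm\gamma_d$.

*Step 2: the graphon.* Split $[0,1]$ into intervals $I_i$ of length $w_i=1/(i(i+1))$, and let $d_i=\lceil e^{\sqrt i}\rceil$. Identify $I_i$, with normalized measure, with $\Omega_{d_i}$. Set $\mathbf M_*=\frac12+\gamma_{d_i}\mathbf U_{d_i}$ on $I_i\times I_i$, and $\mathbf M_*=0$ elsewhere. Note that
$$d_{i+1}/d_i\to1,\qquad w_i\ge c(\log d_i)^{-4}.$$
The set $\Lambda\cap[-1,1]$ is finite and omits $0$, and the eigenvalues of $\mathbf M_*$ tend to $0$. So only finitely many $\theta$ are excluded.

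*Step 3: a volume bound.* Fix $i$ and write $d=d_i$. On $I_i$, equation (5) gives $\mathbf x=\sum_{j=0}^dx_j\varphi_j$, with
$$x_j-K\sum_kJ_{jk}x_k=\delta_{j0}\,g.$$
Here $J$ is symmetric and tridiagonal, and $\|J\|\le1$. Its off-diagonal entries are $\pm\gamma$, where $\gamma=\theta w_i\gamma_d=d^{-1/2+o(1)}$.

Let $\mathbb B$ be the polynomial $\det(I-uJ)$ evaluated at $u=K$. Factoring it over the eigenvalues of $J$ shows that $\|\mathbb B\|\le C^{d+1}$ on $\mathcal H_0$. Cramer's rule over the commutative ring $\mathbb R[K]$ gives $\mathbb Bx_j=\pi_j(K)g$. The polynomials $\pi_j$ have degree at most $d$, and
$$\pi_j(u)=\big(\operatorname{adj}(I-uJ)\big)_{j0}=\det(I-uJ)\sum_{k\ge0}u^k(J^k)_{j0}.$$
Since $J$ is tridiagonal, the lowest term of $\pi_j$ is $\pm\gamma^ju^j$. The coefficient matrix of $\pi_0,\dots,\pi_d$ is therefore triangular.

Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by vectors of $\mathcal H_0$. Then
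$$\gamma^{d(d+1)/2}\prod_{k=0}^dh_k=\operatorname{vol}(\mathbb Bx_0,\dots,\mathbb Bx_d)\le\|\mathbb B\|^{d+1}\|x_0\|_{\mathcal H_0}\operatorname{vol}(x_1,\dots,x_d).$$
The trajectory $x_0$ is the average of $\mathbf x$ over $I_i$, so it is bounded independently of $i$. By Lemma 3, the number $V=(2\sqrt3/d)^d\operatorname{vol}(x_1,\dots,x_d)$ satisfies
$$\log V\ge-\Big(\frac14+\frac1{2\rho}+o(1)\Big)d^2\log d=-\Big(\frac\beta2+o(1)\Big)d^2\log d.\tag{9}$$

*Step 4: $N$ trajectories do not suffice.* For each fixed $a$, the trajectory $\mathbf x(a,\xi)$ is uniformly distributed on a $d$-dimensional parallelepiped of volume $V$. Define $\varepsilon$ by $(2\varepsilon)^d=V/(2N)$. A ball of radius $\varepsilon$ in $\mathcal H_0$ meets the parallelepiped in volume at most $(2\varepsilon)^d$. So $N$ such balls cover at most half of it.

If $\mathbf v$ takes at most $N$ values, so does $g+K\mathbf v$. Since $\mathbf x=g+K\mathbf z$, inequality (1) gives
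$$\varepsilon\sqrt{w_i/2}\le\|\mathbf x-g-K\mathbf v\|_{L^2(\mathcal H_0)}\le C\|\mathbf z-\mathbf v\|_C.$$
Together with (9), this yields
$$\log\frac1{\mathrm{opt}_N}\le\Big(\frac\beta2+o(1)\Big)d\log d+\frac{\log N}d.$$
Choose $i$ so that $d_i\sim2\sqrt{\log N/(\beta\log\log N)}$. Each term on the right is then $(\frac12+o(1))\sqrt\beta L_N$, which proves the lower bound. The limits follow from $\mathrm{opt}_N\le\mathrm{err}_N$, Theorem 2 and the Borel–Cantelli lemma. ∎

### D. Network Empirical Average to Graphon Mean Field

Let every agent at node $q$ of a sampled network use the graphon feedback at label $\alpha_q$. Given the network, let the initial states be independent of each other and of the noises, with means $\boldsymbol\mu(\alpha_q)$ and uniformly bounded variances. Let $\mathbf z_E$ be the step function formed by the averages $z_q$ in (2).

**Corollary 1 (Finite Populations).** *Assume (H1) or (H2), and let $\mathbf M\in\mathcal W(\delta)$ and $0<b<\beta/m$. For large $N$, with probability at least $1-e^{-\sqrt N}$ over the network, and for all population sizes $|\mathcal C_q|\ge1$,*
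$$\mathbb E\inf_\phi\|\mathbf z-\mathbf z_E^\phi\|_C\le2e^{-\sqrt bL_N}.$$
*The expectation is over noises and initial states. Under (H1), the constant $\beta$ is optimal.*

*Proof.* Work on the event from the proof of Theorem 2. The means of the nodal averages solve $\dot{\mathbf y}=(A_c+D\mathbf M^{[N]})\mathbf y-S(s_0+K_s\hat{\mathbf z})$. The function $\mathbf x^{[N]}$ solves the same equation with $\mathbf z^{[N]}$ in place of $\hat{\mathbf z}$, from the same initial value. By (8), $\|\mathbb E\mathbf z_E-\mathbf z^{[N]}\|_C\le CN^{-1/5}$.

The fluctuation $\boldsymbol\zeta=\mathbf z_E-\mathbb E\mathbf z_E$ solves
$$d\boldsymbol\zeta=(A_c+D\mathbf M^{[N]})\boldsymbol\zeta\,dt+\Sigma\mathbf M^{[N]}d\bar{\mathbf w},$$
where $\bar{\mathbf w}$ collects the nodal averages of the noises. By independence, its initial value and $\mathbf M^{[N]}\bar{\mathbf w}(T)$ have mean square norm at most $C/N$. The inequalities of Doob and Grönwall give $\mathbb E\|\boldsymbol\zeta\|_C^2\le C/N$. Theorem 2 now gives the bound. Optimality follows from Theorem 3, since $\mathbf z_E$ takes at most $N$ values. ∎

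## VI. Examples

The polynomial $\chi$ divides $\sigma\det(\sigma I-\mathsf H(\lambda))$. If $g$ is not constant in time, then $\chi$ does not divide $\sigma$, so it contains an irreducible factor of the determinant. This determines $\rho$ in the following time-invariant models with a common initial mean.

### A. Example 1: Scalar Models

For $n=1$,
$$\det(\sigma I-\mathsf H(\lambda))=\sigma^2-(A^2+SQ)-\lambda(D\sigma+AD-SQH).$$
This polynomial is irreducible when $(AD-SQH)^2\ne D^2(A^2+SQ)$. Assume this condition, and that $g$ is not constant. If $D\ne0$, then $\rho=1$ and $\beta=3/2$. If $D=0$, so that the coupling is through costs alone, then $\rho=1/2$ and $\beta=5/2$.

### B. Example 2: The Model Simulated in [1]

Take $A=\begin{pmatrix}0&10\\-10&0\end{pmatrix}$, $Q=\frac12I$, $B=D=R=Q_T=H=I$, $\eta=(2,2)^\top$ and $G=\pm I$. The determinant is the product of the two irreducible polynomials $u^2-\lambda u+(\lambda-1)/2$, with $u=\sigma\pm10i$.

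If $g$ were constant, (7) at $\lambda=0$ would give $\psi=A\mu$ and $\eta=201\mu$. The terminal condition would then read $A\mu=(1\pm201)\mu$ with $\mu\ne0$, which is impossible. Hence $\rho=1$ for every common initial mean, and the optimal worst-case rate is $\exp(-\sqrt{(3/2+o(1))\log N\log\log N})$.

## VII. Conclusion

For time-invariant LQG-GMFG models of positive order with a common initial mean, the worst-case error of finite networks is $\exp(-(\sqrt\beta+o(1))L_N)$, and random sampling attains it. In $\beta=\frac12+\frac1\rho$, the first term comes from the boundedness of the graphon and the second from the nodal dynamics. For time-varying parameters or heterogeneous initial means we have proved the upper bound with constant $3/(2m)$, but have not determined the best constant for each model.

## Appendix A: Proof of Lemma 2

*Assume (H1).* Write $\chi=\sum_{j=0}^r\lambda^j\chi^{(j)}(\sigma)$, where the $\chi^{(j)}$ are polynomials of degree at most $r$. The Taylor coefficients of $\chi(\partial_t,\lambda)F(\lambda)=0$ give
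$$\sum_{j=0}^r\chi^{(j)}(\partial_t)K^{i-j}g=0\qquad(i\ge r).$$
By shifting $i$ and taking linear combinations, we may replace $g$ by any $w\in\mathcal K$. So $y(\lambda)=(I-\lambda K)^{-1}w$ satisfies
$$\chi(\partial_t,\lambda)y(\lambda)=b_w(\lambda):=\sum_{i<r}\lambda^i\sum_{j\le i}\chi^{(j)}(\partial_t)K^{i-j}w,\tag{10}$$
first near $0$ and then, by analytic continuation, at all nonresonant points. Here $\|b_w(\lambda)\|_{C^0}\le C(1+|\lambda|)^r\|w\|_{C^r}$.

Let $\mathcal Jy=(y(0),\dots,y^{(r-1)}(0))\in\mathbb C^{nr}$ denote the Cauchy data at $t=0$. Write $y=y_0+\mathcal E(\lambda)\mathcal Jy$. Here $y_0$ solves (10) with zero data, and $\mathcal E(\lambda)$ maps Cauchy data to solutions of the homogeneous equation. Both are entire in $\lambda$.

We have $|c_i(\lambda)|\le C(1+|\lambda|)^{i\rho}$. Hence, in the variables $(1+|\lambda|)^{-j\rho}\partial_t^jy$, $j<r$, equation (10) is a first-order system whose matrix has norm $O((1+|\lambda|)^\rho)$. Grönwall's inequality gives
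$$\|\mathcal E(\lambda)\|_{\mathbb C^{nr}\to C^r}\le Ce^{C|\lambda|^\rho},\qquad\|y_0\|_{C^r}\le Ce^{C|\lambda|^\rho}\|w\|_{C^r}.$$
Polynomial factors are absorbed because $\rho>0$.

Applying $\mathcal J$ to $(I-\lambda K)y=w$ yields the finite linear system
$$(I-\lambda\mathcal JK\mathcal E(\lambda))\,\mathcal Jy=\mathcal J(w+\lambda Ky_0).$$
Let $\Delta$ be its determinant. It is entire and real on $\mathbb R$, with $\Delta(0)=1$. Cramer's rule shows that $\Delta y$ is entire and gives both bounds.

If $\Delta$ vanishes at a nonresonant $\lambda_1\in[-1,1]$, so does $\Delta y$ for every $w$. Dividing $\Delta$ by $1-\lambda/\lambda_1$ then preserves all these properties, by the maximum principle. Finitely many divisions remove all such zeros.

*Assume (H2).* Put $z=\lambda x$ in (4) and treat $s(0)$ as unknown. The coefficients are affine in $\lambda$. So the solution is entire in $\lambda$ and affine in $(\mu,s(0))$, with coefficients bounded in $C^1$ by $Ce^{C|\lambda|}$.

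The terminal condition is an $n\times n$ linear system for $s(0)$. If its determinant vanishes, the homogeneous boundary value problem has a nonzero solution $(x,s)$. Then $x\ne0$, since $x=0$ forces $s=0$, and so $\lambda$ is resonant. Let $\Delta$ be this determinant, normalized at $0$. Cramer's rule gives the bounds for each $g_\mu$, and hence on the finite-dimensional space $\mathcal K$. ∎

## Appendix B: Proof of Lemma 3

The idea is that a very small $h_k$ would let a ratio of polynomials of degree $O(k)$ imitate an exponential that varies too much for that degree.

*Step 1: setup.* The number $h_k$ is the minimum of $\|p(K)g\|_{\mathcal H_0}$ over complex monic polynomials $p$ of degree $k$. If $|u|>2\|K\|$, then $\|(K-u)v\|\ge\|Kv\|$ in $\mathcal H_0$. Replacing such zeros by $0$ gives a minimizer with all zeros in the disc of radius $2\|K\|$.

Suppose the lemma fails. If one $h_k$ vanishes, so do all later ones. Thus in every case $k^{1/\rho}h_k^{1/k}\to0$ along a sequence. The operator $K^{r+1}$ maps $\mathcal H_0$ boundedly to $C^r$. Multiply the minimizers by $u^{r+1}$ and reindex. Along a sequence $k\to\infty$ we obtain monic polynomials $p$ of degree $k$, with uniformly bounded zeros, such that
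$$w=p(K)g\quad\text{satisfies}\quad\|w\|_{C^r}\le\big(o(1)\,k^{-1/\rho}\big)^k.$$

Put $R_k=(\tau k)^{1/\rho}$, where the constant $\tau$ is chosen in Step 5. Call a quantity *negligible* if it is $O(e^{-Lk})$ along the sequence for every $L$. Then $R_k^k\|w\|_{C^r}$ is negligible. A negligible quantity remains so after multiplication by $e^{O(k)}$, in particular by $e^{CR_k^\rho}$.

Let $p^*(\lambda)=\lambda^kp(1/\lambda)$, so that $p^*(0)=1$. For $j\ge k$, the coefficient of $\lambda^j$ in $p^*F$ is $K^{j-k}w$. Hence
$$p^*(\lambda)F(\lambda)=Y(\lambda)+\lambda^k(I-\lambda K)^{-1}w,\tag{11}$$
where $Y$ is a polynomial of degree less than $k$. Its coefficients have $C^r$ norm $e^{O(k)}$, because the zeros of $p$ are bounded. By (10),
$$\chi(\partial_t,\lambda)Y(\lambda)=-\lambda^kb_w(\lambda).\tag{12}$$

*Step 2: isolating a fastest mode.* By Puiseux's theorem at infinity, there are an integer $\nu\ge1$ and a function $\sigma(\zeta)$, holomorphic for $|\zeta|\ge R_0$, with
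$$\chi(\sigma(\zeta),\zeta^\nu)=0,\qquad\sigma(\zeta)=a\zeta^{\nu\rho}(1+o(1)),\qquad a\ne0.$$
Here $\nu\rho$ is a positive integer. Factor $\chi(u,\zeta^\nu)=(u-\sigma(\zeta))\,q(u,\zeta)$. The polynomial $q$ is monic of degree $r-1$ in $u$, with holomorphic coefficients of size $O(|\zeta|^{\nu r})$. Put
$$f(t,\zeta)=\big(q(\partial_t,\zeta)Y(\zeta^\nu)\big)(t),\qquad\Gamma=\{|\zeta|=R_k^{1/\nu}\},\qquad f_{\max}=\max_\Gamma|f(0,\cdot)|.$$
On $\Gamma$ we have $|\sigma|=O(k)$, and $(\partial_t-\sigma)f$ is negligible by (12). Therefore, uniformly on $[0,T]\times\Gamma$,
$$f(t,\zeta)=e^{t\sigma(\zeta)}f(0,\zeta)+\text{negligible}.\tag{13}$$

*Step 3: $f_{\max}$ is not negligible.* Let $W$ be as in Lemma 1. The function $p^*\Delta^rW$ is entire, and its first nonzero Taylor coefficient does not depend on $k$. By Cauchy's estimate and continuity, there is $\zeta\in\Gamma$ such that $\lambda=\zeta^\nu$ is nonresonant and $|p^*\Delta^rW|(\lambda)\ge c$.

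Since $q$ is monic, we may replace $\partial_t^{r-1}F$ by $q(\partial_t,\zeta)F$ in the last column of $W$. Thus, at this point,
$$c\le C\|\Delta F\|_{C^r}^{r-1}\,\|\Delta\,p^*q(\partial_t,\zeta)F\|_{C^0}.$$
By Lemma 2, $|\Delta|$ and $\|\Delta F\|_{C^r}$ are at most $e^{O(k)}$. By (11) and Lemma 2, $\Delta\,p^*q(\partial_t,\zeta)F$ differs from $\Delta f(\cdot,\zeta)$ by a negligible amount. With (13), this gives
$$f_{\max}\ge e^{-O(k)}.\tag{14}$$

*Step 4: comparison with arcs.* Consider a vector-valued polynomial of degree $j$ on a circle centered at $0$, and an arc of angle $\vartheta\le\pi$. Its maximum on the circle is at most $(2\pi e/\vartheta)^j$ times its maximum on the arc. Indeed, for $j+1$ equally spaced nodes on the arc, the moduli of the Lagrange basis polynomials sum to at most $(\pi j/\vartheta)^j2^j/j!$.

For large $k$, the Laurent series of $f(t,\cdot)$ has exponents at most $2\nu k$. On $|\zeta|=R_0$ we have $|f|\le e^{O(k)}$. So the terms with exponent below $-k$ contribute at most $e^{O(k)}(R_0R_k^{-1/\nu})^k$ on $\Gamma$, which is negligible. Apply the polynomial bound to $\zeta^k$ times the remaining terms. For every arc $I\subset\Gamma$ of angle $\pi/(2\nu\rho)$, we obtain
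$$\max_\Gamma|f(t,\cdot)|\le C_0^k\max_I|f(t,\cdot)|+\text{negligible},\tag{15}$$
where $C_0\ge1$ depends only on $\nu$ and $\rho$, and not on $\tau$.

*Step 5: contradiction.* For large $k$ there are two such arcs, $I_+$ and $I_-$, with $\operatorname{Re}\sigma\ge|a|\tau k/2$ on $I_+$ and $\operatorname{Re}\sigma\le0$ on $I_-$. Use (15) on $I_+$ at $t=0$ and on $I_-$ at $t=T$, together with (13). Up to negligible terms,
$$e^{T|a|\tau k/2}C_0^{-k}f_{\max}\le\max_\Gamma|f(T,\cdot)|\le C_0^kf_{\max}.$$
Choose $\tau$ with $e^{T|a|\tau/2}=2C_0^2$. Then $(2^k-1)C_0^kf_{\max}$ is negligible, contradicting (14). ∎
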